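# How the conjugate gradient method divides its superlinear gain among consecutive steps

Claude

*Autonomous unpublished manuscript*

For a linear-quadratic control problem with state delay and $N\ge2$ distinct control weights, $N$ consecutive steps of the Conjugate Gradient Method reduce the error by a factor of exact order $n^{-4}$. On a logarithmic scale, this gain is divided among the steps like a stick broken at $N-1$ independent uniform points, if and only if an explicit $N\times N$ matrix has no nontrivial equitable partition. We assume that each control acts directly on the penalized state, and that the starting control is absolutely continuous with no zero component at the final time. We also assume two nonresonance conditions, which hold generically and for all short horizons.

Let $Q_n$ be the excess of a quadratic functional over its minimum after $n$ steps of the Conjugate Gradient Method (CGM) in exact arithmetic, and let $q_n=Q_{n+1}/Q_n$. Fortuna [4] considered Hessians that are compact perturbations of an algebraic operator of degree $N$, and proved that

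$$q_nq_{n+1}\cdots q_{n+N-1}\to0 .$$

His example was a control problem with delay. We ask which of the $N$ factors are small in that example.

For one accumulation point of the spectrum, superlinear convergence goes back to Hayes [7], and rates to Winther [14]. The sharpness of such rates is examined on model problems by Hanke [6], for the Lanczos method, and recently in [5]. Upper estimates allowing more than one accumulation point are given by Nevanlinna [10] and by Herzog and Sachs [8]. Krein's theorem (see [12]) characterizes the corresponding Jacobi matrices. None of these results describes the individual steps when $N\ge2$.

We determine $Q_n$ up to a bounded factor and deduce the limit distribution of the steps. The closest analogue we know concerns orthogonal polynomials on several intervals, whose recurrence coefficients follow a linear flow on a torus [13, 11]. There the outcome depends on rational relations between harmonic measures. Here the flow is slightly curved, and a theorem of Ax [1] replaces all arithmetic conditions by a finite combinatorial one.

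**Problem.** Consider the process

$$\dot x(t)=Dx(t)+Ex(t-h)+Fu(t),\qquad 0\le t\le T,$$

with $h>0$ and a continuous initial function. We minimize

$$Q(u)=\frac12\int_0^T[(x,Gx)+(u,Ru)]\,dt,\qquad u\in L^2(0,T;\mathbb R^N),\quad N\ge2 .$$

The matrices are real and constant, $G\ge0$, and $R>0$ has simple eigenvalues. We may take $R=\operatorname{diag}(r_1,\dots,r_N)$ with $r_1<\dots<r_N$. Let $f_j$ be the columns of $F$, and put

$$\gamma_j=(Gf_j,f_j),\qquad \chi(\lambda)=\prod_j(\lambda-r_j).$$

Let $(Vu)(t)=\int_0^tu$. Let $S$ be the delay by $h$, with $Su=0$ for $t<h$, and let $B=D+ES$. Then $V$ commutes with $B$, and the Hessian is

$$A=R+V^*\Gamma V,\qquad \Gamma=F^*\big((I-VB)^{-1}\big)^*G\,(I-VB)^{-1}F .$$

Separate the $j$-th component of the control from the others, and denote the corresponding blocks of $\Gamma$ by $\Gamma_{jj},\Gamma_{j\bullet},\Gamma_{\bullet j}$. Let $A^{(j)}$ be the compression of $A$ to the other components, and put

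$$\Theta_j(\lambda)=\gamma_j^{-1}\big[\Gamma_{jj}-\Gamma_{j\bullet}V(A^{(j)}-\lambda)^{-1}V^*\Gamma_{\bullet j}\big].$$

We assume the following for every $j$.

**(A1)** $\gamma_j>0$. The starting control $u_0$ is absolutely continuous, and the $j$-th component of $u_0(T)$ is not zero.

**(A2)** The operators $A^{(j)}-r_j$ and $\Theta_j(r_j)$ are invertible.

**(A3)** With $\beta_j=(Gf_j,Ef_j)/\gamma_j$, the scalar equation

$$w'=izw+\tfrac12\beta_j(S-S^*)w \tag{1}$$

has no nonzero solution with $w(0)=0$ for any real $z$.

Remark 1 shows that (A2) and (A3) hold for small $T$, and generically for any $T$.

Define a symmetric matrix $M$ by

$$M_{ij}=\log|r_i-r_j|\quad(i\ne j),\qquad M_{jj}=\log(e^2T^2\gamma_j/16).$$

A partition of $\{1,\dots,N\}$ is *equitable* if the space of vectors constant on its blocks is invariant under $M$. We call $M$ *rigid* if only the partition into single points is equitable. Rows in one block of an equitable partition have equal sums. Hence $M$ is rigid whenever the numbers $\gamma_j|\chi'(r_j)|$ are distinct.

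The shares of $N$ consecutive steps in their common gain form the vector

$$X_n=\frac{(\log q_n,\dots,\log q_{n+N-1})}{\log(Q_{n+N}/Q_n)} .$$

It lies in the simplex $\{x_i\ge0,\ \sum x_i=1\}$. Let $\sigma$ be the uniform probability measure on this simplex. We write $a\asymp b$ if $a/b$ stays between positive constants, and $a\sim b$ if $a/b\to1$.

**THEOREM.** *Assume (A1)–(A3).*

*(i) We have $Q_{n+N}/Q_n\asymp n^{-4}$, whereas $\limsup Q_{n+N-1}/Q_n>0$. Moreover,*

$$Q_n^{N/n}\sim\Big(\frac{eNT}{4n}\Big)^4(\det R)^{-2}\prod_j\big(\gamma_j|\chi'(r_j)|\big)^{2/N}. \tag{2}$$

*(ii) The relation*

$$\frac1n\sum_{i<n}f(X_i)\to\int f\,d\sigma$$

*holds for all continuous $f$ if and only if $M$ is rigid. In that case, for $0\le a\le1$, the steps with $q_n\le n^{-4a}$ have density $(1-a)^{N-1}$.*

*(iii) If $M$ is rigid and $1\le s<N$, then*

$$\limsup\frac{Q_{n+s}}{Q_n}=\vartheta_s^2,\qquad \vartheta_s=\min_{\deg p\le s,\ p(0)=1}\ \max_j|p(r_j)| .$$

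*In particular, $\limsup q_n=\big((r_N-r_1)/(r_N+r_1)\big)^2$.*

Lemmas 1–4 treat one cluster of eigenvalues. Lemmas 5 and 6 combine the clusters, and Lemmas 7 and 8 give the equidistribution. The letter $C$ denotes a nonzero constant that may change from line to line.

Let $g_n$ be the gradients, and let $\mu$ be the spectral measure of $A$ for the vector $(2A)^{-1/2}g_0$. The minimum property of CGM says that

$$Q_n=\min\Big\{\int p^2d\mu:\ \deg p\le n,\ p(0)=1\Big\}. \tag{3}$$

In Lemmas 1–4 the index $j$ is fixed and usually omitted. Put $H=\beta(S-S^*)$ and $H_z=\beta(e^{-izh}S-e^{izh}S^*)$. The substitution $w=e^{izt}a$ turns (1) into $(I-\frac12VH_z)a=w(0)$. Since $H^*=-H$, solutions $w,\tilde w$ with parameters $z,\zeta$ satisfy

$$w(T)\overline{\tilde w(T)}-w(0)\overline{\tilde w(0)}=i(z-\bar\zeta)\langle w,\tilde w\rangle . \tag{4}$$

By (4), (A3) and the Fredholm alternative, $I-\frac12VH_z$ is invertible in $C[0,T]$ for $\operatorname{Im}z\ge0$. By periodicity, its inverse exists and is uniformly bounded in a strip $|\operatorname{Im}z|\le\delta$.

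Let $w_z=e^{izt}a_z$ be the solution with $w_z(0)=1$, and let $\tau(z)=w_z(T)$. By (4), $|\tau|<1$ in the upper half-plane, while on the real axis

$$\tau=e^{i\varphi},\qquad \varphi'(z)=\|w_z\|^2\asymp1,\qquad w_{-z}=\overline{w_z}.$$

The positive roots $\zeta_1<\zeta_2<\cdots$ of $\cos\varphi$ are therefore uniformly separated, and $\zeta_l\asymp l$. We denote by $PW$ the space of entire functions of exponential type at most $T$ that are square integrable on $\mathbb R$.

**LEMMA 1.** *There is a real polynomial $\psi$ without zeros in the closed unit disc such that $\mathcal E(z)=e^{-izT}\psi(e^{izh})^2$ satisfies $\tau(z)^2=\mathcal E(-z)/\mathcal E(z)$. The zeros of $\Delta_0(z)=\mathcal E(z)+\mathcal E(-z)$ are $\pm\zeta_l$, and $|\Delta_0'(\zeta_l)|\asymp1$. Outside discs of any fixed radius about these zeros, $|\Delta_0(z)|\asymp e^{T|\operatorname{Im}z|}$. For even $U\in PW$,*

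$$\sum_l\frac{\varphi'(\zeta_l)}{\Delta_0'(\zeta_l)^2}|U(\zeta_l)|^2=\frac1{8\pi}\int_{\mathbb R}|U/\mathcal E|^2dz. \tag{5}$$

Proof. The number $a_z(T)=e^{-izT}\tau(z)$ is an analytic function of $\omega=e^{izh}$ for $0<|\omega|\le1$. It is real for real $\omega$, unimodular for $|\omega|=1$, and bounded by $|\omega|^{-T/h}$. So it is a real finite Blaschke product divided by a power of $\omega$.

The real roots of $\tau=1$ are the eigenvalues of $-i\,d/dt+\frac i2H$ with periodic boundary conditions, and these are simple by (A3). This operator is a bounded selfadjoint perturbation of $-i\,d/dt$, so the roots have density $T/2\pi$. Thus $\varphi(z)\sim Tz$, and $a_z(T)$ has winding number zero on $|\omega|=1$. It follows that $a_z(T)=\pm\psi(1/\omega)/\psi(\omega)$, with $\psi$ as stated.

Now $\Delta_0=\mathcal E(1+\tau^2)$ is even, and $|\mathcal E|\asymp e^{T\operatorname{Im}z}$ for $\operatorname{Im}z\ge0$. This locates the zeros and gives $|\Delta_0'(\zeta_l)|=2|\mathcal E(\zeta_l)|\varphi'(\zeta_l)$. By periodicity of $|\tau|$ and the maximum principle, $\sup|\tau|<1$ in each half-plane $\operatorname{Im}z\ge\varepsilon>0$. Close to the real axis, $1+\tau^2$ is bounded below outside the discs, because $\varphi'\asymp1$ and $\tau'$ is bounded. This proves the estimate of $|\Delta_0|$.

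The de Branges space of $\mathcal E$ coincides with $PW$ as a set, and does not contain $\Delta_0$. Under the latter condition, Theorem 22 of [3] states that

$$\int|U/\mathcal E|^2=\pi\sum_{\cos\varphi(\zeta)=0}\frac{|U(\zeta)/\mathcal E(\zeta)|^2}{\varphi'(\zeta)}$$

for all $U$ in the space. This is (5). Q.E.D.

**LEMMA 2.** *The point $r$ is not an eigenvalue of $A$. The eigenvalues near $r$ are simple and equal $r+\gamma z^{-2}$ with $z=\zeta_l+O(1/l)$, one for each large $l$. Their $\mu$-masses are $\sim C/(\zeta_l^2\varphi'(\zeta_l))$.*

Proof. Let $\lambda$ be near $r$. Eliminating the other components from the eigenvalue equation gives

$$(\lambda-r)u=\gamma V^*\Theta(\lambda)Vu,\qquad u^\perp=-(A^{(j)}-\lambda)^{-1}V^*\Gamma_{\bullet j}Vu, \tag{6}$$

where $u$ is the $j$-th component and $u^\perp$ is the rest. For $\lambda=r$, (A2) forces $u=0$.

Eigenvalues do not accumulate at $r=r_j$ from below. To see this, take a regular point $\lambda_0\in(r_{j-1},r_j)$ of $A$, where $r_0=0$. Let $P$ project on the first $j-1$ components, and let $P'$ be the spectral projection of $A$ for $(0,\lambda_0)$. The difference $P-P'$ is compact, so $P(\operatorname{ran}P')$ has finite codimension in $\operatorname{ran}P$. Since $A\ge r$ as a form on $\ker P$, the projection $P$ is injective on the spectral subspace for $(0,r)$. The spectral subspace for $(\lambda_0,r)$ is therefore finite dimensional.

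Write $\mathcal N$ for any finite sum of operators $V^\#JV^\#$, where each $V^\#$ is $V$ or $V^*$ and $J$ is bounded uniformly in $\lambda$. From $(I-VB)^{-1}=I+VB+\mathcal N$ we obtain

$$\Theta^{\pm1}=I\pm\alpha(V+V^*)\pm\beta(VS+V^*S^*)+\mathcal N,\qquad \alpha=(Gf_j,Df_j)/\gamma . \tag{7}$$

For the lower sign we used (A2) and the identity $\Theta^{-1}=2I-\Theta+(\Theta-I)\Theta^{-1}(\Theta-I)$.

Let $\lambda=r+\gamma z^{-2}$, with $z$ large and $|\operatorname{Im}z|\le\delta$. The first equation in (6) is equivalent to

$$u+z^2V\Theta Vu=c\quad(c\text{ a constant}), \tag{8}$$

together with $u(T)=0$. For any solution of (8), put

$$v=z\Theta Vu,\qquad a_\pm=e^{\mp izt}(u\pm iv),\qquad \kappa=\|a_+\|_\infty+\|a_-\|_\infty .$$

Since $u'=-zv$, both $Vv$ and $V^*v$ are uniformly $O(\kappa/|z|)$. Inserting (7) in $\Theta^{-1}v=zVu$ gives

$$\|v-zVu\|_\infty=O(\kappa/|z|),\qquad v'=zu+Hv+\rho,\qquad \|\rho\|=O(\kappa/|z|).$$

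Consequently $a_\pm(0)=c+O(\kappa/|z|)$ and

$$a_\pm'=\tfrac12H_{\pm z}a_\pm-\tfrac12e^{\mp2izt}H_{\mp z}a_\mp\pm ie^{\mp izt}\rho .$$

Thus $\|a_\pm'\|=O(\kappa)$, and $H_{\mp z}a_\mp$ has total variation $O(\kappa)$. We integrate the last equation, treating the oscillating term by parts, and find

$$(I-\tfrac12VH_{\pm z})a_\pm=c+O(\kappa/|z|)$$

uniformly on $[0,T]$. Hence $\kappa=O(|c|)$. By the Fredholm alternative, (8) with $c=1$ has a unique solution. It is analytic in $z$ and real for real $z$, and

$$u\pm iv=w_{\pm z}+O(1/|z|).$$

On the real axis this gives $u(T)=\cos\varphi(z)+O(1/z)$. By Cauchy's estimate, the derivative of the error in $z$ is also $O(1/z)$. The statement about the eigenvalues follows.

At an eigenvalue we have $\|u\|^2=\frac12\varphi'(z)+o(1)$ and $|v(T)|=1+o(1)$. The operator $V^*\Gamma_{\bullet j}\Theta^{-1}$ has the form $JV+J'V^*$, so (6) gives $\|u^\perp\|=O(z^{-2})$.

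The vector $g_0-Ru_0$ lies in the range of $V^*$. By (A1), the $j$-th component $g$ of $g_0$ is thus absolutely continuous, with $g(T)\ne0$. Integration by parts gives

$$z\langle g,u\rangle=g(T)v(T)-\int_0^Tg'v\,dt+O(1/z).$$

The integral tends to zero by the Riemann–Lebesgue lemma, since $\{a_z:z\in\mathbb R\}$ is compact in $C[0,T]$. The mass of the eigenvalue is therefore $\sim g(T)^2/(rz^2\varphi'(z))$. Q.E.D.

The delay enters through the periodic weight $|\mathcal E|^{-2}$ in (5). The next lemma will show that this weight contributes only a constant factor. Let $e_K$ be the orthonormal Legendre polynomials on $(-1,1)$, and let $\Pi_K$ project on the closed span of $e_K,e_{K+1},\dots$

**LEMMA 3.** *Let $\Omega$ be a positive invertible operator in $L^2(-1,1)$ which is a finite linear combination of translations, compressed to this interval. Then*

$$\min\{\langle\Omega f,f\rangle:\ f=\Pi_Kf,\ \langle f,e_K\rangle=1\}$$

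*has a finite positive limit as $K\to\infty$.*

Proof. The reciprocal of the minimum is $\langle(\Pi_K\Omega\Pi_K)^{-1}e_K,e_K\rangle$, with the inverse taken on $\operatorname{ran}\Pi_K$. The spectra of these compressions lie in a fixed compact subset of $(0,\infty)$. By polynomial approximation, it suffices to prove that $\langle(\Pi_K\Omega)^pe_K,e_K\rangle$ converges for each $p$.

Call a sequence indexed by $K$ *regular* if, up to $o(1)$ in norm, it is a fixed finite sum of terms

$$a(t)e^{\pm iK\arccos(t-b)},$$

where $b$ is real and $a\in L^2(-1,1)$ vanishes for $|t-b|\ge1$. The difference of two distinct phases has at most one stationary point. By the Riemann–Lebesgue lemma, inner products of regular sequences therefore converge.

Laplace's formula gives

$$e_{K+d}=A_de^{iK\theta}+\overline{A_d}e^{-iK\theta}+o(1),\qquad A_d=\frac{e^{i((d+1/2)\theta-\pi/4)}}{\sqrt{2\pi\sin\theta}},\quad t=\cos\theta,$$

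in $L^2$ for each fixed integer $d$. In particular, $(e_K)$ is regular. Clearly $\Omega$ preserves regularity. It remains to show that $\Pi_K$ does.

The pairs $(A_d,\overline{A_d})$, $d\in\mathbb Z$, form an orthonormal basis of $L^2\oplus L^2$. On the two amplitudes with $b=0$, the operator $\Pi_K$ thus acts, up to $o(1)$, as the projection on the pairs with $d\ge0$.

For $b\ne0$, let $\mathcal D=-\frac d{dt}(1-t^2)\frac d{dt}$ be the Legendre operator. On smooth amplitudes with compact support in $\{|t|<1,\ |t-b|<1\}$, the operator $K^{-2}\mathcal D$ acts up to $O(1/K)$ as multiplication by

$$\varrho(t)=\frac{1-t^2}{1-(t-b)^2}.$$

So $(I+K^{-2}\mathcal D)^{-1}$ acts up to $o(1)$ as $(1+\varrho)^{-1}$, on all amplitudes by density. By the Stone–Weierstrass theorem, $\phi(K^{-2}\mathcal D)$ acts as $\phi(\varrho)$ for each $\phi$ continuous on $[0,\infty]$. Now $\Pi_K$ is the spectral projection of $K^{-2}\mathcal D$ for $[1,\infty)$, and $\varrho=1$ only at $t=b/2$. Hence $\Pi_K$ acts, up to $o(1)$, as multiplication by the indicator of $\{\varrho>1\}$. Q.E.D.

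Divide the atoms of $\mu$ into sets $\Sigma_1,\dots,\Sigma_N$, so that $\Sigma_j$ accumulates only at $r_j$. By Lemma 2 their closures are disjoint. Let $P_{j,k}$ be the monic orthogonal polynomials of the restriction of $\mu$ to $\Sigma_j$, and let $\eta_{j,k}=\int_{\Sigma_j}P_{j,k}^2d\mu$.

**LEMMA 4.** *As $k\to\infty$, the following hold.*

*(a) There is an integer $m=m_j$ such that $\eta_k\sim C(\gamma T^2/4)^{2k}/((2k+2m)!)^2$.*

*(b) For each $b>0$, $\ \eta_k^{-1}\int_\Sigma(e^{bk|\lambda-r|}-1)P_k^2\,d\mu\to0$.*

*(c) Locally uniformly for $\lambda\ne r$, $\ P_k(\lambda)/(\lambda-r)^k\to\prod_{\lambda'\in\Sigma}(\lambda-\lambda')/(\lambda-r)$.*

Proof. Write the points of $\Sigma$ as $\lambda_l=r+\gamma z_l^{-2}$, $l\ge1$, with masses $\mu_l$. Finitely many $z_l$ may be imaginary. By Lemma 2, $z_l=\zeta_{l+m}+O(1/l)$ for some integer $m$. Put

$$\Delta(z)=z^{2m}\prod_l(1-z^2/z_l^2).$$

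We compare this with $\Delta_0(z)=\Delta_0(0)\prod(1-z^2/\zeta_l^2)$. We have $z_l^2-\zeta_{l+m}^2=O(1)$. Also $\sum|\zeta_l^2-z^2|^{-1}\to0$ as $z\to\infty$ outside fixed small discs about $\pm\zeta_l$. Hence $\Delta/\Delta_0\to C$ there, and Cauchy's formula gives $\Delta'(z_l)\sim C\Delta_0'(\zeta_{l+m})$.

By duality,

$$\frac{\gamma^{2k}}{\eta_k}=\min\Big\{\sum_l\frac{c_l^2}{\mu_l}:\ \sum_lc_lz_l^{-2i}=\delta_{ik},\ 0\le i\le k\Big\}, \tag{9}$$

and the minimizing $c_l$ are proportional to $\mu_lP_k(\lambda_l)$. Let $K=2k+2m>0$. To a real sequence admissible in (9), with finite sum, we assign

$$U(z)=\Delta(z)\sum_l\frac{c_l}{1-z^2/z_l^2}.$$

This is a bijection onto the even real functions in $PW$ with $U(z)=z^K(1+O(z^2))$ at the origin. Indeed, $(c_lz_l)\in\ell^2$, so the series is bounded away from its poles and square integrable on a horizontal line. Thus $U\in PW$. Conversely, for such a $U$ the quotient $U/\Delta$ tends to zero on large circles avoiding the discs, and so equals the sum of its principal parts. The sum in (9) is then finite by the Plancherel–Pólya inequality $\sum|U(z_l)|^2\le C\|U\|^2$.

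Since $U(z_l)=-c_lz_l\Delta'(z_l)/2$, Lemma 2 gives

$$c_l^2/\mu_l=\omega_l|U(z_l)|^2,\qquad \omega_l\sim C\varphi'(\zeta_{l+m})/\Delta_0'(\zeta_{l+m})^2 .$$

Write $U(z)=\int_{-1}^1f(t)e^{izTt}dt$. The condition at the origin says that $f=\Pi_Kf$ and $\int ft^Kdt=K!/(iT)^K$. Taylor's formula yields

$$|U(z)|\le C\|U\|\,e^{T|\operatorname{Im}z|}(T|z|)^K/K! . \tag{10}$$

So any fixed number of terms of $\sum\omega_l|U(z_l)|^2$ contributes $o(\|U\|^2)$. In the other terms we use $|U(z_l)-U(\zeta_{l+m})|\le C\|U\|/l$. By (5), uniformly over the admissible sequences,

$$\sum_lc_l^2/\mu_l=(C+o(1))\int|U/\mathcal E|^2dz=(C+o(1))\langle\Omega f,f\rangle .$$

The Fourier series of $|\mathcal E|^{-2}$ shows that $\Omega$ satisfies the assumptions of Lemma 3, because translations by more than $2$ compress to zero. The weight is even, so the restriction to even real $U$ does not change the minimum. The leading coefficient of $e_K$ is $\sim2^K/\sqrt\pi$. Lemma 3 now gives $\gamma^{2k}/\eta_k\sim C(2^KK!/T^K)^2$, which is (a).

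For the minimizer, $\mu_lP_k(\lambda_l)^2/\eta_k\le C|U(z_l)|^2/\|U\|^2$. By (10), the sum of these numbers over $|z_l|\le k^{2/3}$ tends to zero faster than any geometric sequence. For the remaining $l$ we have $k|\lambda_l-r|\le\gamma k^{-1/3}$. This proves (b).

Statement (c) is classical (see [12]). The Jacobi matrix $J$ of multiplication by $\lambda-r$ is of trace class, so its finite sections $J_k$ converge to it in trace norm. The quotient in (c) is $\det(I-J_k/(\lambda-r))$, and it converges to the Fredholm determinant. Q.E.D.

From now on $k=(k_1,\dots,k_N)$ is a multi-index and $|k|=\sum k_j$. We let $|k|\to\infty$ with all ratios $k_i/k_j$ bounded. Write $P_j=P_{j,k_j}$ and $\eta_j=\eta_{j,k_j}$, and put

$$W_j(k)=\eta_j\prod_{i\ne j}P_i(r_j)^2\Big/\prod_iP_i(0)^2 .$$

**LEMMA 5.** *Let $s<N$, and let real numbers $c_j$ satisfy $\sum c_jp(r_j)=p(0)$ for all $p$ of degree at most $s$. Then*

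$$Q_{|k|}\le(1+o(1))\sum_jW_j(k),\qquad \frac1{Q_{|k|+s}}\le\sum_j\frac{c_j^2+o(1)}{W_j(k)} .$$

Proof. By Lemma 4(c), for $i\ne j$ we have uniformly on $\overline{\Sigma_j}$

$$|P_i(\lambda)/P_i(r_j)|=(d(\lambda)+o(1))\,e^{O(|k||\lambda-r_j|)}, \tag{11}$$

where $d$ is continuous and $d(r_j)=1$. By Lemma 4(b), the probability measures $P_j^2d\mu/\eta_j$ on $\Sigma_j$ tend to the unit mass at $r_j$, and the exponential factors do not affect the limits of integrals against them. Taking $p=\prod P_i/P_i(0)$ in (3) proves the first inequality.

For the second we use the functions of the second kind,

$$\Psi_i(\lambda)=\eta_i^{-1}\int_{\Sigma_i}\frac{P_i(x)\,d\mu(x)}{\lambda-x}.$$

By orthogonality, $\Psi_i=O(\lambda^{-k_i-1})$ at infinity, and

$$P_i(\lambda)\Psi_i(\lambda)=\eta_i^{-1}\int_{\Sigma_i}\frac{P_i(x)^2d\mu(x)}{\lambda-x}\to\frac1{\lambda-r_i} \tag{12}$$

locally uniformly off $\overline{\Sigma_i}$. In particular, $\Psi_i$ also satisfies an estimate of the form (11).

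Define a polynomial $\rho$ by

$$\frac1\lambda-\sum_j\frac{c_j}{\lambda-r_j}=\frac{\rho(\lambda)}{\lambda\chi(\lambda)} .$$

The left side is $O(\lambda^{-s-2})$, so $\deg\rho\le N-1-s$. Also $\rho(0)=\chi(0)$ and $\rho(r_j)=-c_jr_j\chi'(r_j)$.

Let $\deg p\le|k|+s$ and $p(0)=1$. The function $p\rho\lambda^{-1}\prod\Psi_i$ is $O(\lambda^{-2})$ at infinity. Its integrals around $0$ and around the sets $\overline{\Sigma_j}$ therefore add up to zero:

$$\chi(0)\prod_i\Psi_i(0)=-\sum_j\int_{\Sigma_j}p\cdot\Big[\frac{P_j\,\rho}{\eta_j\,\lambda}\prod_{i\ne j}\Psi_i\Big]d\mu .$$

By (12), the left side is $\sim1/\prod P_i(0)$. By (11), (12) and Lemma 4(b), the integral of the squared bracket over $\Sigma_j$ equals

$$\frac{c_j^2+o(1)}{\eta_j\prod_{i\ne j}P_i(r_j)^2}.$$

The Schwarz inequality and (3) finish the proof. Q.E.D.

Put $\Lambda_j(y)=y_j\log y_j-\frac12(My)_j$. Lemma 4(a),(c) and Stirling's formula give constants $\alpha_j$ such that

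$$-\log W_j(k)=4\Lambda_j(y)+2\sum_iy_i\log r_i+\alpha_j+o(1),\qquad y_i=k_i+m_i+\tfrac14 . \tag{13}$$

The two bounds of Lemma 5 match when the $W_j$ are comparable. We therefore follow the curve $\Lambda_1=\dots=\Lambda_N$, a finite analogue of the equilibrium conditions used in [2]. By the implicit function theorem, the system

$$Y_j+\varepsilon\Lambda_j(Y)\ \text{ is independent of }j,\qquad \sum_jY_j=N \tag{14}$$

has a unique solution $Y(\varepsilon)$ near $Y(0)=(1,\dots,1)$, analytic for small $\varepsilon$.

For a large parameter $t$, put $y(t)=tY(1/\log t)$. The numbers $\Lambda_j(y(t))$ coincide. Averaging over $j$ gives

$$\mathcal L(t):=4\Lambda_j(y(t))+2\sum_iy_i(t)\log r_i=4t\log t+t\,\ell(1/\log t), \tag{15}$$

where $\ell$ is analytic and $\ell(0)=2\log\det R-\frac2N\sum_{i,j}M_{ij}$.

We regard the functions

$$\xi_j(t)=y_j(t)-m_j-\tfrac14,\qquad \xi_j'(t)=1+O(1/\log t),$$

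as $N$ clocks. The $j$-th clock *ticks* when $\xi_j(t)$ is an integer. Each tick turns out to correspond to one step of CGM.

**LEMMA 6.** *The large tick times of all the clocks can be numbered with multiplicity, $t_n\le t_{n+1}\le\cdots$, so that*

$$t_n=n/N+O(1),\qquad Q_n\asymp e^{-\mathcal L(t_n)} .$$

Proof. If $k=\xi(t)+\delta$ with $\delta$ bounded, then (13) gives

$$-\log W_j(k)=\mathcal L(t)+4\delta_j\log t+\alpha_j+O(|\delta|)+o(1). \tag{16}$$

Let $k^+$ and $k^-$ be obtained by rounding the coordinates of $\xi(t)$ up and down. Then $W_j(k^+)\le Ce^{-\mathcal L(t)}$ and $W_j(k^-)\ge C^{-1}e^{-\mathcal L(t)}$ for all $j$. Apply Lemma 5 with $s=N-1$, the $c_j$ being given by Lagrange interpolation. Since $Q_n$ decreases, we get

$$Q_n\asymp e^{-\mathcal L(t)}\qquad\text{for}\quad |k^+|\le n\le|k^-|+N-1 .$$

If exactly $d$ clocks tick at $t$, this range contains exactly $d$ integers $n$, and we put $t_n=t$ for them. The ranges belonging to successive tick times are adjacent. Finally, $|k^\pm|=Nt+O(1)$. Q.E.D.

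We shall use the following theorem of Ax [1]. If $d\ge1$ power series $v_1,\dots,v_d$ in one variable, without constant terms, are linearly independent over $\mathbb Q$, then $\mathbb C(v_1,\dots,v_d,e^{v_1},\dots,e^{v_d})$ has transcendence degree at least $d+1$ over $\mathbb C$.

**LEMMA 7.** *The distinct functions among $Y_1,\dots,Y_N$ are linearly independent over $\mathbb C$. All $N$ are distinct if and only if $M$ is rigid.*

Proof. Put $Z_j=Y_j/Y_N$. Write the common value in (14) as $\varepsilon Y_N\Phi$, where $\Phi$ is meromorphic at $\varepsilon=0$. Divide the $j$-th equation by $\varepsilon Y_j$, and subtract the equation so obtained for $j=N$. This gives

$$\log Z_j=\Phi\cdot\Big(\frac1{Z_j}-1\Big)+\frac{(MZ)_j}{2Z_j}-\frac{(MZ)_N}2 . \tag{17}$$

If all $Z_j$ equal $1$, the first claim is trivial. Otherwise choose a basis $v_1,\dots,v_d$ of the additive group generated by the $\log Z_j$. Each $Z_j$ is a Laurent monomial in the $e^{v_i}$. By (17), each $v_i$ lies in $\mathbb C(e^{v_1},\dots,e^{v_d},\Phi)$. Ax's theorem forces the $d+1$ generators of this field to be algebraically independent. Distinct monomials in the $e^{v_i}$ are then linearly independent, which proves the first claim.

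Given an equitable partition, we can solve (14) within the space of vectors constant on its blocks. By uniqueness, $Y$ lies in that space.

Conversely, partition the indices by the relation $Y_i\equiv Y_j$. By (14), $MY(\varepsilon)$ is constant on the blocks. By the first claim, the vectors $Y(\varepsilon)$ span all vectors constant on the blocks. So the partition is equitable. Q.E.D.

If $Y_i\equiv Y_j$, then $\xi_i-\xi_j$ is an integer, and the two clocks tick together. Let $\xi^\circ(t)\in\mathbb T^d=\mathbb R^d/\mathbb Z^d$ consist of one clock from each of the $d$ classes.

**LEMMA 8.** *There is $c>0$ such that, for smooth $f$ on $\mathbb T^d$ and large $x$,*

$$\Big|\frac1x\int_x^{2x}f(\xi^\circ(t))\,dt-\int_{\mathbb T^d}f\Big|\le Cx^{-c}\|f\|_{C^{d+2}} .$$

*In particular, $\xi^\circ$ is equidistributed, and for large $x$ the arc $\xi^\circ([x,2x])$ meets every ball of radius $(\log x)^{-2}$.*

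Proof. For $\nu\in\mathbb Z^d\setminus\{0\}$, the derivative of $\nu\cdot\xi^\circ(t)$ is $\phi_\nu(1/\log t)$, where

$$\phi_\nu=\sum_j\nu_j(Y_j-\varepsilon^2Y_j')$$

and $j$ runs over the representatives. The map $Y\mapsto Y-\varepsilon^2Y'$ preserves the order of vanishing at $0$. By Lemma 7, the functions in parentheses are therefore linearly independent, and so are their Taylor polynomials of some degree $p\ge1$.

It follows that there are $\varepsilon_0,c_0>0$ with this property: for each $\nu$, some $i\le p$ satisfies $|\phi_\nu^{(i)}|\ge c_0|\nu|$ throughout $[0,\varepsilon_0]$. By Rolle's theorem and the mean value theorem for divided differences, the set where $|\phi_\nu|<x^{-1/3}$ consists of a bounded number of intervals, of total length $O(x^{-1/(3p)})$. The corresponding $t\in[x,2x]$ have measure $O(x^{1-1/(3p)}\log^2x)$.

On the remaining intervals we integrate $e^{2\pi i\nu\cdot\xi^\circ(t)}$ by parts. Since $\phi_\nu$ has variation $O(|\nu|)$, the result is $O(|\nu|x^{2/3})$. The mean of this exponential over $[x,2x]$ is thus $O(|\nu|x^{-c})$. Summing the Fourier series of $f$ proves the estimate. For the last statement, take for $f$ a bump function supported in the ball. Q.E.D.

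**Proof of the theorem.** (i) Formula (2) follows from Lemma 6 and (15). Since $\mathcal L'(t)=4\log t+O(1)$, Lemma 6 also gives

$$-\log q_n=4(t_{n+1}-t_n)\log n+O(1). \tag{18}$$

Each clock ticks at intervals $1+O(1/\log t)$. Hence $t_{n+N}-t_n=1+O(1/\log n)$, and $Q_{n+N}/Q_n\asymp n^{-4}$.

By Lemma 8, there are arbitrarily large $t$ at which all $\xi_j(t)$ are within $1/\log t$ of integers. Thus $t_{n+N-1}-t_n=O(1/\log n)$ for infinitely many $n$. Along these $n$, (18) bounds $Q_{n+N-1}/Q_n$ from below.

(ii) By (18),

$$X_n=(t_{n+1}-t_n,\dots,t_{n+N}-t_{n+N-1})+o(1).$$

If $M$ is not rigid, two clocks always tick together. The first coordinate of $X_n$ then tends to zero along a set of positive lower density, so the limit law is not $\sigma$.

Let $M$ be rigid, so that $\xi(t)$ is equidistributed in $\mathbb T^N$. For $\theta\in\mathbb T^N$, let $\mathcal G(\theta)$ list the lengths of $N$ consecutive gaps of the set $\bigcup_j(\mathbb Z-\theta_j)$, beginning with the gap containing $0$. This map is defined and continuous almost everywhere.

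For uniform $\theta$, the origin and the $N$ points cut the circle into $N+1$ arcs with the Dirichlet law of parameters $(1,\dots,1)$. Joining the two arcs at the origin gives parameters $(2,1,\dots,1)$. So $\mathcal G$ has the law $Nx_1\,d\sigma$.

Since $\xi_j'\to1$, we have $\mathcal G(\xi(t))=X_n+o(1)$ uniformly for $t_n<t<t_{n+1}$. Let $f$ be continuous and vanish near the face $x_1=0$, and put $f^*=f/x_1$. Then

$$f(X_n)=\int_{t_n}^{t_{n+1}}f^*(\mathcal G(\xi(t)))\,dt+o(1).$$

Summing and using $t_n\sim n/N$, we obtain

$$\frac1n\sum_{i<n}f(X_i)\to\frac1N\int f^*\,Nx_1\,d\sigma=\int f\,d\sigma .$$

The face has $\sigma$-measure zero and all the measures involved have mass one, so this extends to every continuous $f$. The density statement follows from $\sigma\{x_1\ge a\}=(1-a)^{N-1}$.

(iii) The upper bound is Fortuna's argument [4]. The gradients are mutually orthogonal, so the unit vectors $b_n=A^{-1/2}g_n/\|A^{-1/2}g_n\|$ tend weakly to zero. For a polynomial $p$ attaining $\vartheta_s$, the operator $p(A)-p(R)$ is compact. Hence

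$$Q_{n+s}/Q_n\le\|p(A)b_n\|^2\le\vartheta_s^2+o(1).$$

For the lower bound, the Hahn–Banach theorem gives numbers $c_j$ as in Lemma 5 with $\sum|c_j|=1/\vartheta_s$. Fix $\varepsilon>0$. By Lemma 8, there are $t\to\infty$ and integer vectors $k=\xi(t)+\delta$ such that

$$4\delta_j\log t\to-\alpha_j-\log(|c_j|+\varepsilon)\qquad\text{for all }j .$$

By (16), $W_j(k)\sim(|c_j|+\varepsilon)e^{-\mathcal L(t)}$. Along this sequence, Lemma 5 gives

$$\frac{Q_{|k|}}{Q_{|k|+s}}\le\sum_j(|c_j|+\varepsilon)\sum_j|c_j|+o(1).$$

Letting $\varepsilon\to0$ proves the claim. Finally, $\vartheta_1=(r_N-r_1)/(r_N+r_1)$. Q.E.D.

**Remark 1.** Conditions (A2) and (A3) hold for small $T$. Indeed, $A=R+O(T^2)$, $\Theta_j(r_j)=I+O(T)$, and $\|\frac12VH_z\|\le|\beta_j|T$ for real $z$.

For any $T$, replace $G$ by $\theta G$ with $\theta>0$. This changes neither the $\beta_j$ nor rigidity. The operators in (A2) are compact perturbations of invertible ones, and depend analytically on complex $\theta$ wherever they are defined. At $\theta=0$ they become the compression of $R-r_j$ and the original $\gamma_j^{-1}\Gamma_{jj}$. The latter is invertible too: $\Gamma_{jj}y=0$ implies $(Gf_j,(I-VB)^{-1}f_jy)=0$ pointwise, which is a homogeneous Volterra equation of the second kind. By the analytic Fredholm theorem, applied twice, (A2) fails for at most countably many $\theta$.

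Likewise, for given $T$ and $h$, condition (A3) excludes at most countably many values of $\beta_j$. By (4), it fails exactly when a periodic eigenfunction of $-i\,d/dt+\frac i2\beta_j(S-S^*)$ vanishes at $0$. By Rellich's theorem [9, Ch. VII, §3], this operator has a complete system of eigenvalues and eigenfunctions analytic in $\beta_j\in\mathbb R$. The equation makes the eigenfunctions analytic in $H^1$ as well. At $\beta_j=0$ the eigenvalues are simple and no eigenfunction vanishes at $0$. Both properties therefore persist outside a countable set.

**Remark 2.** In [4] it is observed that delays tend to slow down the computation. The right side of (2) and the matrix $M$ do not contain $D$, $E$ or $h$. Under (A1)–(A3), the delay thus affects neither the leading term of $\sqrt[n]{Q_n}$ nor the validity of the uniform law.

**Remark 3.** Take $\dot x=u$ in $\mathbb R^2$, $T=1$, $R=G=\operatorname{diag}(1,2)$ and $u_0\equiv(1,1)$. Here $\beta_j=0$, $\Theta_j=I$ and $\|V\|^2=4/\pi^2<1$. So (A1)–(A3) hold, and $M$ is rigid. The numbers $-\log q_n/\log n$ are asymptotically uniformly distributed on $[0,4]$, and $\limsup q_n=1/9$.

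The spectrum of $A$ lies in $[1,3]$, and $\big((\sqrt3-1)/(\sqrt3+1)\big)^2<1/9$. Thus the square-root factor quoted in the introduction of [4], which bounds the mean rate, does not bound the individual $q_n$ even asymptotically.
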